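# Common Priors and Fictitious Play by Cases

Claude

*Autonomous unpublished manuscript*

Two players meet in a random sequence of cases, and each forecasts the other's move by weighting past cases with a similarity function of his or her own. For a finite connected set of cases, we show that learning in zero-sum games is guaranteed exactly when the two functions derive from a common prior. If they do, opinions approach equilibrium in every class of zero-sum games, up to a payoff error proportional to the diameter of the class. If they do not, there are classes of arbitrarily small diameter in which, from suitable initial weights and with probability close to one, opinions oscillate forever and the error stays above one. The class can be a single game if neither player weights the past in the same proportions in two different cases. A common prior is also necessary and sufficient for almost sure convergence to a point independent of the initial weights in all smooth classes of 2 × 2 games of the matching pennies type.

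## 1. INTRODUCTION

Two people with the same experience need not draw the same lessons from it. A buyer may compare today's negotiation with earlier ones in the same season, while the seller compares it with earlier ones of the same size. Even when they attend to the same feature, one may generalize more widely than the other. If equilibrium is to be explained by learning from similar situations, we need to know how much the players must agree about what is similar.

LiCalzi (1995) introduced fictitious play by cases under complete agreement: both players regard all games in a class as equally relevant. He proved convergence for 2 × 2 games under regularity conditions, with a unique limit when the games are of the matching pennies type (see also Fudenberg and Kreps, 1993). Kaniovski and Young (1995), Benaïm and Hirsch (1999), and Hofbauer and Sandholm (2002) developed the theory of such processes much further. LiCalzi closed by asking what happens when the players use different classes, and when similarity comes in degrees.

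Both ideas have since been taken up. Jehiel (2005) defines an equilibrium for players with different analogy classes, and Mengel (2012) lets the classes be learned. The closest work is Steiner and Stewart (2008). They relate learning by similarity to a game of incomplete information with subjective priors, and describe its outcomes by iterated dominance in that game. Dominance has little force, however, when interests are opposed.

We borrow their translation of similarities into beliefs and ask: *for which pairs of similarity functions do the convergence theorems for opposed interests survive?* For a finite connected set of cases, the answer is the same for Robinson's (1951) theorem, in a form that allows small payoff differences across cases, and for LiCalzi's theorem on matching pennies. Each survives if and only if the beliefs have a common prior.

The sufficiency proofs adapt known arguments: those of Harris (1998) and Hofbauer and Sorin (2006) for zero-sum games, of Ewerhart and Valkanova (2020) for zero-sum networks, and of Seung *et al.* (1998) for neural networks with antisymmetric couplings. The last authors also note that cycles may occur when their conditions fail. Our contribution is necessity. *Every* inconsistency, however small and wherever located, defeats both theorems.

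This resembles the result that people without a common prior can find a bet from which both expect to gain (Morris, 1994; Samet, 1998). But no argument about steady states can prove it. There are inconsistent similarities for which, whatever zero-sum game is played in all cases, every steady state is an equilibrium. We must therefore construct stable oscillations.

Section 2 presents the model. Section 3 treats zero-sum games and Section 4 treats 2 × 2 games. Section 5 discusses the limits of the results. Three lemmas are proved in the Appendix.

## 2. FICTITIOUS PLAY WITH PRIVATE SIMILARITIES

### The Algorithm

Row ($i=1$) and Column ($i=2$) have finite strategy sets $S^1$ and $S^2$. Cases $\theta_1,\theta_2,\dots$ are drawn independently from a distribution $\mu$ with full support on a compact metric space $\Theta$. The case determines the game to be played (in Section 4, its distribution).

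Player $i$ has a continuous *similarity function* $\xi^i:\Theta\times\Theta\to[0,1]$ with $\xi^i(\theta,\theta)>0$. After $t$ dates, the weight that $i$ gives in case $\theta$ to the opponent's strategy $s$ is

$$\eta^i_t(s,\theta)=\eta^i_0(s,\theta)+\sum_{r\le t}\xi^i(\theta,\theta_r)\,\mathbf 1\{s^{-i}_r=s\}.$$

The initial weights are nonnegative, bounded and measurable, with a positive sum over $s$. Normalizing the weights gives the *opinion* $\rho^i_t(\theta)$. At date $t+1$, player $i$ plays a best reply to $\rho^i_t(\theta_{t+1})$. Ties may be broken by any rule that does not depend on future draws. LiCalzi's algorithm has $\xi^1=\xi^2\equiv1$.

### Consistent Similarities

In the long run, the evidence that player $i$ uses in case $\theta$ is distributed as

$$K^i(\theta,d\theta')=\frac{\xi^i(\theta,\theta')\,\mu(d\theta')}{d^i(\theta)},\qquad d^i(\theta)=\int\xi^i(\theta,\theta')\,\mu(d\theta').$$

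So the player acts like a type $\theta$ who believes that the opponent's type has distribution $K^i(\theta,\cdot)$. Call the similarities *consistent* if there are positive continuous functions $\alpha^1,\alpha^2$ such that

$$\alpha^1(\theta)\,\xi^1(\theta,\theta')=\alpha^2(\theta')\,\xi^2(\theta',\theta)\quad\text{for all }\theta,\theta'.\tag{1}$$

The probability measure $\pi$ proportional to $\alpha^1(\theta)\xi^1(\theta,\theta')\mu(d\theta)\mu(d\theta')$ is then a *common prior*: its two conditional distributions are $K^1$ and $K^2$.

Our characterizations use the following assumption.

ASSUMPTION 1 (Finiteness and connectedness). *The set $\Theta$ is finite, and any case can be reached from any other by steps $\theta\to\theta'$ with $\xi^1(\theta,\theta')+\xi^2(\theta,\theta')>0$.*

For finite $\Theta$, a *type* is a pair $n=(i,\theta)$. Put $K_{nm}=K^i(\theta,\{\theta'\})$ if $m=(-i,\theta')$, and $K_{nm}=0$ if $n$ and $m$ belong to the same player. The row $K_n$ is the *belief* of type $n$. A pair $\{n,m\}$ is *mutual* if $K_{nm}K_{mn}>0$. Each type $(i,\theta)$ forms a mutual pair with its *twin* $(-i,\theta)$.

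Assumption 1 makes the stochastic matrix $K$ irreducible. Condition (1) says that $K$ is reversible: $\pi_nK_{nm}=\pi_mK_{mn}$ for some positive numbers $\pi_n$.

A *walk* is a sequence of types $n_0,\dots,n_L=n_0$. It is *balanced* if the products

$$\Pi^+=\prod_{l<L}K_{n_ln_{l+1}},\qquad \Pi^-=\prod_{l<L}K_{n_{l+1}n_l}$$

are equal. By Kolmogorov's criterion, an irreducible stochastic matrix is reversible if and only if every walk is balanced (Kelly, 1979, Theorem 1.7). An unbalanced walk alternates between the players and has even length $L\ge4$.

If there is an unbalanced walk, then there is one through every type $n$. Indeed, take a walk with $\Pi^+>0$ that visits both $n$ and the given walk. Either it is unbalanced, or it becomes so when the given walk is inserted in it.

### An Example

Let there be two equally likely cases, and let $K^1=E_a$ and $K^2=E_b$ with $a,b\in[0,1]$, where

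$$E_a=\frac12\begin{pmatrix}1+a&1-a\\1-a&1+a\end{pmatrix}.$$

Row separates the cases when $a=1$ and pools them when $a=0$. The similarities are consistent if and only if $a=b$.

Suppose that $a,b>0$ and that the same zero-sum game, with Row's payoff matrix $A$, is played in both cases. In a steady state, Row's mixed strategies $x\pm x'$ are best replies to $y\pm ay'$, and Column's mixed strategies $y\pm y'$ are best replies to $x\pm bx'$. Neither of Row's types gains by copying the other, so $x'Ay'\ge0$. The same argument for Column gives $x'Ay'\le0$.

The payoffs expected by the four types therefore sum to $2(a-b)x'Ay'=0$. Each type expects at least its security level, so each expects exactly that level, and all opinions are optimal strategies. The steady states thus give no sign of trouble. Nevertheless, Theorem 4 shows that whenever $a\ne b$ there is a game $A$ that the players can fail to learn.

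## 3. CONVERGENCE IN ZERO-SUM GAMES

A *zero-sum class* is a continuous family of matrices $A_\theta$ giving Row's payoffs. Its *diameter* is $\max_{\theta,\theta'}\|A_\theta-A_{\theta'}\|$, where the norm is the largest absolute entry. Define

$$e^1_t(\theta)=\max_s\,(A_\theta\rho^1_t(\theta))_s-\operatorname{val}A_\theta,\qquad e^2_t(\theta)=\operatorname{val}A_\theta-\min_s\,(\rho^2_t(\theta)A_\theta)_s .$$

Both are nonnegative. The *gap* $g_t(\theta)=e^1_t(\theta)+e^2_t(\theta)$ is the sum of the best payoffs that the two players expect in case $\theta$. It vanishes exactly when their opinions form an equilibrium of $A_\theta$.

We begin with sufficiency, which does not need Assumption 1.

THEOREM 1. *If the similarities are consistent, with common prior $\pi$, then for every zero-sum class and all initial weights, almost surely,*

$$\limsup_{t\to\infty}\int[e^1_t(\theta)+e^2_t(\theta')]\,d\pi\le2\int\|A_\theta-A_{\theta'}\|\,d\pi.$$

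*Proof.* Fix a realization along which the empirical distribution of cases converges weakly to $\mu$, and dates $t_k$ along which the upper limit is attained. For each player, put mass $1/t_k$ on each point $(r/t_k,\theta_r,s^i_r)$ with $r\le t_k$. Along a subsequence, these measures converge weakly. The limits have marginal $d\tau\,\mu(d\theta)$ on $[0,1]\times\Theta$, so they are described by measurable mixed strategies $x(\tau,\theta)$ and $y(\tau,\theta)$. Let

$$Q(\tau,\theta)=\int_0^\tau\!\!\int y(\sigma,\theta')\,K^1(\theta,d\theta')\,d\sigma.$$

Since $\xi^1$ is uniformly continuous, Row's opinion at date $\lfloor\tau t_k\rfloor$ converges to $Q(\tau,\theta)/\tau$, uniformly on $[\tau_0,1]\times\Theta$ for each $\tau_0>0$. The loss from playing $s$ rather than a best reply to $Q(\tau,\theta)$ is continuous, and so has integral zero under the limit measure. Hence $x(\tau,\theta)$ is almost everywhere a best reply to $Q(\tau,\theta)$.

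The function $\Phi(\tau,\theta)=\max_s(A_\theta Q(\tau,\theta))_s$ is Lipschitz in $\tau$. For almost all $(\tau,\theta)$, the nonnegative function $\sigma\mapsto\Phi(\sigma,\theta)-x(\tau,\theta)A_\theta Q(\sigma,\theta)$ vanishes at $\tau$ and is differentiable there. Its derivative is then zero, which gives

$$\Phi(1,\theta)=\int_0^1\!\!\int x(\tau,\theta)A_\theta\,y(\tau,\theta')\,K^1(\theta,d\theta')\,d\tau.$$

Likewise, $\min_s(\rho^2_{t_k}(\theta')A_{\theta'})_s$ converges uniformly to

$$\Psi(\theta')=\int_0^1\!\!\int x(\tau,\theta)A_{\theta'}\,y(\tau,\theta')\,K^2(\theta',d\theta)\,d\tau.$$

Both kernels are conditionals of $\pi$, so $\int[\Phi(1,\theta)-\Psi(\theta')]\,d\pi\le\int\|A_\theta-A_{\theta'}\|\,d\pi$. Finally, $|\operatorname{val}A_\theta-\operatorname{val}A_{\theta'}|\le\|A_\theta-A_{\theta'}\|$. ∎

### Two Lemmas

The first lemma is a version of a standard fact about stochastic approximation (compare Benaïm, 1999, Section 7).

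LEMMA 2 (Trapping Lemma). *Let $\Lambda$ be a compact, invariant, asymptotically stable set for $\dot X=R(X)-X$, with $R$ of class $C^1$ near $\Lambda$. For every $H>0$ and small $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that $T\ge1/\delta$ and*

$$X_{t+1}-X_t=\frac{R(X_t)-X_t+B_{t+1}+U_{t+1}}{t+1}\qquad(t\ge T),\tag{2}$$

*where*

(a) *$X_T$ is within $\delta$ of $\Lambda$;*

(b) *$|\sum_{r=T+1}^tU_r/r|\le\delta$ for all $t$;*

(c) *$|B_{t+1}|\le\delta$ whenever $X_T,\dots,X_t$ are within $\varepsilon$ of $\Lambda$.*

*Then for each $t\ge T$ some solution $\bar X$ in $\Lambda$ satisfies $|X_r-\bar X(\log r)|\le\varepsilon$ for $t\le r\le e^Ht$.*

In our applications the $U_r$ are bounded martingale differences. By Doob's inequality, (b) then has probability $1-O(1/T)$ after any history of length $T$. Let $\nu_t$ be the empirical distribution of cases. If $|\nu_T-\mu|\le\delta'/2$, the Hájek–Rényi inequality similarly gives $|\nu_t-\mu|\le\delta'$ for all $t\ge T$ with probability $1-O(1/T)$.

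The second lemma is the main step. It uses an unbalanced walk, located anywhere, to sustain an oscillation that makes both members of a prescribed mutual pair expect a gain from each other. All other pairs are almost unaffected.

An *oscillator* consists of:

- a finite set $J$, divided into possibly empty sets $J_n$, one for each type;
- a skew-Hermitian matrix $W$ indexed by $J$, and a vector $\phi\in\mathbf C^J$;
- smooth, strongly convex costs $c_j:\mathbf C\to\mathbf R$ that depend only on the modulus and vanish at $\phi_j$.

For types $n,m$ of different players and $j\in J_n$, write

$$W_{nm}(x,y)=\operatorname{Re}\sum_{j\in J_n,\,k\in J_m}\bar x_jW_{jk}y_k,\qquad u_j(X)=\sum_mK_{nm}\sum_{k\in J_m}W_{jk}X_k,$$

$$R_j(X)=\arg\max_{z\in\mathbf C}\ [\operatorname{Re}(\bar z\,u_j(X))-c_j(z)].$$

Note that $W_{nm}(x,y)=-W_{mn}(y,x)$.

LEMMA 3 (Oscillator Lemma). *Let Assumption 1 hold and let the similarities be inconsistent. For every mutual pair $e$ and all $C,\varepsilon>0$, there is an oscillator with the following properties.*

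(a) *The system $\dot X=R(X)-X$ has an asymptotically stable periodic orbit $\Gamma$, on which $|R_j(X)|=|\phi_j|$ for all $j$. For each $n\in e$, some $u_j$ with $j\in J_n$ is nonconstant on $\Gamma$.*

(b) *If $X\in\Gamma$ and $|x_j|=|\phi_j|$ for all $j$, then for all types $n,m$ of different players,*

$$W_{nm}(x,X)\le C\,\mathbf 1\{\{n,m\}=e\}+\varepsilon,\qquad W_{nm}(R(X),X)\ge C\,\mathbf 1\{\{n,m\}=e\}-\varepsilon.$$

### The Characterization

Call a zero-sum class a *trap* if there is $\delta'>0$ with the following property. For any initial weights and any $p<1$, there is a finite history after which, with probability at least $p$,

- $g_t(\theta)\ge1$ in every case at every later date, and
- none of the opinions $\rho^i_t(\theta)$ converges,

under any rule for choosing $\delta'$-best replies that does not depend on future draws.

The history need not consist of best replies. It can be absorbed into the initial weights, which may then depend on the case. Alternatively, suppose that at date $t$ each player independently chooses at random with probability $p_t>0$, where $\sum p_t<\infty$. Then learning fails in a trap with positive probability from all initial weights. Since $\delta'$-best replies are allowed, the failure also survives small changes in the payoffs.

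THEOREM 4. *Under Assumption 1, the following are equivalent.*

(i) *The similarities are consistent.*

(ii) *There is a constant $M$ such that, for every zero-sum class with any finite strategy sets and for all initial weights, $\limsup_t\max_\theta g_t(\theta)$ is almost surely at most $M$ times the diameter of the class.*

*If (i) fails, there are traps of arbitrarily small diameter. If in addition distinct types of the same player have distinct beliefs, there is a trap in which the same game is played in every case.*

*Proof.* The marginals of $\pi$ give positive mass to every case, so Theorem 1 shows that (i) implies (ii). Traps of arbitrarily small diameter contradict (ii). It remains to construct them when (i) fails.

In our game, a strategy consists of a type, which we call its *label*, and a vector of oscillator coordinates. The oscillators work only if each type uses its own label. We enforce this with Brier's (1950) scoring rule, eliciting types through their beliefs as in Crémer and McLean (1988). A zero-sum game cannot in general pay both players their scores, but the oscillators make both *expect* to receive them.

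*Step 1: Scores.* For types $n,m$ of different players, let $S_{nm}=2+2K_{nm}-|K_n|^2\ge1$, with the Euclidean norm. For types $n,n'$ of the same player,

$$\sum_mK_{nm}S_{n'm}=2+|K_n|^2-|K_n-K_{n'}|^2.\tag{3}$$

Define a symmetric array $C$ and an antisymmetric array $Z$ as follows. For a mutual pair, put $C_{nm}=(S_{nm}+S_{mn})/2$ and $Z_{nm}=(S_{nm}-S_{mn})/2$. If $K_{nm}>0=K_{mn}$, put $C_{nm}=0$ and $Z_{nm}=S_{nm}=-Z_{mn}$. All other entries are zero. Then

$$C_{nm}+Z_{nm}\le S_{nm},\quad\text{with equality if }K_{nm}>0.\tag{4}$$

If beliefs are distinct, choose $\Delta\in(0,1/4]$ below every $|K_n-K_{n'}|^2$ with $n\ne n'$. Otherwise let $\Delta\in(0,1/4]$ be arbitrarily small.

*Step 2: The game.* For each mutual pair $\{n,m\}$, take an oscillator from Lemma 3 with constant $C_{nm}$. Choose the errors so that their sum is at most $\Delta/8$. From now on, $J,W,\phi,R$ refer to the direct sum of these oscillators. The product $\Lambda$ of their periodic orbits is asymptotically stable.

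A player's strategies are pairs $(n,x)$, where $n$ is one of his or her types and $x$ belongs to a finite subset of $\mathbf C^{J_n}$, chosen in Step 3. A player who uses $(n,x)$ against $(m,y)$ receives

$$Z_{nm}+W_{nm}(x,y)-\sum_{j\in J_n}c_j(x_j)+\sum_{k\in J_m}c_k(y_k).$$

This game is zero-sum and does not depend on the case. If beliefs are not distinct, we add a bonus: in case $\theta$, player $i$ receives $\Delta$ from the opponent for using the label $(i,\theta)$. The diameter is then at most $2\Delta$.

Define the *ideal payoff* of type $n$ from $(n',x)$ at $X\in\mathbf C^J$ as

$$\sum_mK_{nm}[Z_{n'm}+W_{n'm}(x,X)]-\sum_{j\in J_{n'}}c_j(x_j),$$

plus any bonus that $n$ earns. Among strategies with label $n$, it is strongly concave in $x$ and is maximized at $R^n(X)=(R_j(X))_{j\in J_n}$.

Let $X\in\Lambda$. By (3), (4) and Lemma 3, the ideal payoff of $(n,R^n(X))$ is at least $2+|K_n|^2-\Delta/8$ before the bonus. If $n'\ne n$ and $|x_j|=|\phi_j|$ on $J_{n'}$, the ideal payoff of $(n',x)$ is at most $2+|K_n|^2-|K_n-K_{n'}|^2+\Delta/8$. With the bonus, where there is one, the first strategy therefore beats the second by at least $3\Delta/4$.

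By continuity, we can choose compact neighborhoods $D_n$ of the tori $\{x:|x_j|=|\phi_j|,\ j\in J_n\}$, and then $\varepsilon>0$, with these properties:

- the total cost has absolute value at most $1/4$ on each $D_n$;
- for $X$ within $\varepsilon$ of $\Lambda$, we have $R^n(X)\in D_n$;
- for such $X$, the ideal payoff of $(n,R^n(X))$ is at least $3/2$, and exceeds by $\Delta/2$ that of every $(n',x)$ with $n'\ne n$ and $x\in D_{n'}$.

We also take $\varepsilon$ so small that moving $X$ by $\varepsilon$ changes each nonconstant $u_j$ of Lemma 3(a) by less than a quarter of the diameter of its range on $\Lambda$. Let $H$ exceed all the periods, and take $\delta$ from Lemma 2.

*Step 3: The process.* Let the admissible vectors for label $n$ form a fine finite net in $D_n$. For $j\in J_n$ and $n=(i,\theta)$, let $x_j(r)$ be the coordinate played by $i$ at date $r$, or zero if label $n$ was not used. Put

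$$X_{t,j}=\frac1{t\,\mu(\theta)}\sum_{r\le t}\mathbf 1\{\theta_r=\theta\}\,x_j(r).$$

Suppose that every type has used its own label up to date $t$, that $|\nu_t-\mu|\le\delta'$, and that $t$ is large relative to the initial weights. Then the opinion of type $n$ gives label $m$ probability $K_{nm}+O(\delta')$. The integral of coordinate $k\in J_m$ over the strategies with that label is $K_{nm}X_{t,k}+O(\delta')$.

Hence $n$'s expected payoffs equal the ideal payoffs at $X_t$, up to $O(\delta')$ and a term that $n$ cannot affect. That term consists of the opponent's costs and bonus, and is at least $-1/2$. These estimates are uniform in the choice of the nets.

If also $X_t$ is within $\varepsilon$ of $\Lambda$, the nets are fine and $\delta'$ is small, every $\delta'$-best reply of type $n$ has label $n$. By strong concavity, its vector is as close as we wish to $R^n(X_t)$. Thus (2) holds with $|B_{t+1}|\le\delta$ and

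$$U_{t+1,j}=\Big(\frac{\mathbf 1\{\theta_{t+1}=\theta\}}{\mu(\theta)}-1\Big)R_j(X_t).$$

To start the process, take a solution $\bar X$ in $\Lambda$. It satisfies

$$\bar X(0)=\int_0^1R(\bar X(\log\sigma))\,d\sigma.\tag{5}$$

Take a sequence of cases with limiting frequencies $\mu$. At each date $r\le T$, let each active type $n$ use its own label and the net point nearest to $R^n(\bar X(\log(r/T)))$. For fine nets and large $T$, equation (5) puts $X_T$ within $\delta$ of $\Lambda$, and $|\nu_T-\mu|\le\delta'/2$.

By Lemma 2 and the remarks after it, with probability $1-O(1/T)$ the process stays within $\varepsilon$ of $\Lambda$ and every type keeps its own label forever. Each type's best expected payoff is then at least $3/2-1/2-O(\delta')\ge1/2$, so $g_t(\theta)\ge1$.

Finally, each type $n$ belongs to a mutual pair, so some $u_j$ with $j\in J_n$ is nonconstant on the corresponding orbit. Up to $O(\delta')$, the number $u_j(X_t)$ is a fixed linear function of $n$'s opinion. By Lemma 2 it follows a full period of that orbit in every interval $[t,e^Ht]$. The opinion therefore does not converge. ∎

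## 4. CONVERGENCE IN 2 × 2 GAMES

The games just constructed are large. We now show that a common prior is needed even in the setting of LiCalzi's Corollary 3.

Row chooses N or S, and Column chooses W or E. A game is of the *matching pennies type* if, for some thresholds $p^*,q^*\in(0,1)$, Row prefers N exactly when the probability of W exceeds $q^*$, and Column prefers W exactly when the probability of N is below $p^*$. Every pair of thresholds arises from some payoffs.

In a *smooth class* of such games, the thresholds in case $\theta$ are drawn independently of each other and of the past. The threshold of type $n$ has a distribution function $F_n$ that is $C^2$ on $[0,1]$.

Let $z_n$ be the probability that type $n$ assigns to W (for Row) or to N (for Column). The associated deterministic system is

$$\dot z_n=\begin{cases}\sum_mK_{nm}[1-F_m(z_m)]-z_n&\text{for Row's types},\\[2pt] \sum_mK_{nm}F_m(z_m)-z_n&\text{for Column's types.}\end{cases}\tag{6}$$

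Write it as $\dot z=R(z)-z$. For $n=(i,\theta)$, let $X_{t,n}$ be the weight on W or N divided by $t\,d^i(\theta)$. Then $X_t$ differs from the vector of opinions by $O(|\nu_t-\mu|+1/t)$. It satisfies (2), with $B$ of the same order and with bounded martingale differences $U$.

Linearization is not enough to analyze (6). In the example of Section 2, the Jacobian has eigenvalues $-1\pm\sqrt{-s}$, where $s$ is an eigenvalue of a nonnegative 2 × 2 matrix with nonnegative determinant. Such an $s$ is real and nonnegative, so the eigenvalues have real part $-1$ at every point. The next lemma shows that stable cycles exist all the same. In it, $f$ and $g$ act coordinatewise.

LEMMA 5 (Cycle Lemma). *If $0\le b<a\le1$, there are $\gamma>0$ and polynomials $f_1,f_2,g_1,g_2$, with positive derivatives on $[-2,2]$, such that*

$$\dot{\mathbf u}=-\gamma\mathbf u-E_a\,g(\mathbf v),\qquad\dot{\mathbf v}=-\gamma\mathbf v+E_b\,f(\mathbf u)$$

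*has a hyperbolic attracting periodic orbit in $(-2,2)^4$.*

The substitution $(\mathbf u,\mathbf v)\mapsto(\mathbf v,-\mathbf u)$ exchanges the roles of $a$ and $b$ and preserves monotonicity. So the conclusion holds for any distinct $a,b\in[0,1]$.

THEOREM 6. *Under Assumption 1, the following are equivalent.*

(i) *The similarities are consistent.*

(ii) *For every smooth class of the matching pennies type, there is a point to which opinions converge almost surely from all initial weights.*

*Proof.* Assume (i). By Brouwer's theorem, (6) has a rest point $z^*$. Put

$$V(z)=\sum_n\pi_n\int_{z_n^*}^{z_n}[F_n(w)-F_n(z^*_n)]\,dw\ge0.$$

Since $\pi_nK_{nm}=\pi_mK_{mn}$, the cross terms in $\dot V$ cancel, leaving

$$\dot V=-\sum_n\pi_n[F_n(z_n)-F_n(z_n^*)](z_n-z^*_n)\le-V.$$

So $V$ vanishes on any solution that stays in the unit cube for all real times. On such a solution $F_n(z_n)=F_n(z_n^*)$, whence $\dot z=z^*-z$, and boundedness forces $z=z^*$.

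Almost surely, $B_t\to0$ and $\sum U_t/t$ converges in (2). By the Arzelà–Ascoli theorem, applied in logarithmic time, every limit point of $X_t$ lies on a solution of the kind just considered. This proves (ii).

Now assume that (i) fails.

*Step 1: A ring.* Take a shortest unbalanced walk, oriented so that $\Pi^+>\Pi^-$. It visits no type twice, since otherwise it would split into two balanced walks.

Moreover, $K_{nm}=0$ whenever $n$ and $m$ lie on the walk and are not neighbors. Suppose otherwise. The step from $n$ to $m$, followed by the arc from $m$ to $n$, is a shorter walk with positive forward product. It is balanced, so $K_{mn}>0$. The step from $m$ to $n$ followed by the other arc is also balanced. Multiplying the two equalities and cancelling $K_{nm}K_{mn}$ gives $\Pi^+=\Pi^-$, a contradiction.

Let the walk have length $2k$, and number each player's types along it, starting with one of Row's. Let $\Sigma$ be the cyclic shift, $(\Sigma x)_l=x_{l+1}$. Multiplication on the left and right by positive diagonal matrices brings the restrictions of $K^1$ and $K^2$ to the walk exactly, or arbitrarily nearly, to

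$$M^1=I+c\,\Sigma^{-1},\qquad M^2=\Sigma+c'I,\qquad c,c'\ge0,\quad(cc')^k=\Pi^-/\Pi^+<1.$$

To see this, use the row factors to make all forward entries equal to one. The column factors can then redistribute the $k$ backward entries subject only to their product. If the product is zero, all of them can be made arbitrarily small.

*Step 2: Embedding.* Let $\tilde M^1,\tilde M^2$ be any such rescalings of the restricted matrices. Let $\gamma>0$, and let $f_l,g_l$ be smooth with positive derivatives on $[-2,2]$. We can realize

$$\dot{\mathbf u}=-\gamma\mathbf u-\tilde M^1g(\mathbf v),\qquad\dot{\mathbf v}=-\gamma\mathbf v+\tilde M^2f(\mathbf u)\tag{7}$$

inside (6), as follows. Write the rescaled entries as $K_{nm}\beta_m/\lambda_n$. For a type $n$ on the walk, with $f_n$ denoting its coordinate of $f$ or $g$, put

$$F_n(\tfrac12+\sigma\lambda_nw)=\tfrac12+\sigma\beta_nf_n(w)/\gamma\qquad(|w|\le2),$$

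where $\sigma>0$ is small. For every other type, put $F_n=1/2$ on $[1/4,3/4]$. Extend these to smooth distribution functions with $0<F_n<1$ on $(0,1)$. If $f$ and $g$ are odd, do so with $F_n(1-z)=1-F_n(z)$.

After a constant change of time scale, the types on the walk obey (7). The others obey stable linear equations driven by (7). They stay near $1/2$ and have no effect on it.

*Step 3: Linear instability.* With $f$ and $g$ the identity, system (7) for $M^1,M^2$ has eigenvalues $-\gamma\pm\sqrt{-s}$, where

$$s=\zeta+c+c'+cc'\zeta^{-1},\qquad\zeta^k=1.$$

If $k\ge3$, some $s$ is not real, because $cc'<1$. If $k=2$ and $c,c'<1$, then $\zeta=-1$ gives $s=-(1-c)(1-c')<0$. In either event some eigenvalue has positive real part for small $\gamma$, and this persists for nearby matrices. Step 2 gives a class in which $z\equiv1/2$ is linearly unstable.

Use the initial weights $\eta^i_0(s,\theta)=\frac12\sum_{\theta'}\xi^i(\theta,\theta')$, as if each case had been seen once with each strategy played half the time. The law of the process is invariant under $z\mapsto1-z$. So the point in (ii) could only be $z\equiv1/2$.

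We exclude this by Theorem 1 of Pemantle (1990). It concerns a stochastic approximation with steps of order $1/t$, a $C^2$ mean field, and bounded martingale noise $U$. Suppose that, near a linearly unstable rest point, the conditional mean of $(U\cdot v)^+$ is bounded away from zero over unit vectors $v$. Then convergence to that point has probability zero.

Apply this to the vector of frequencies of $\theta$, of $(\theta,\mathrm N)$ and of $(\theta,\mathrm W)$, counting the fictitious observations. Opinions are smooth functions of this vector. If they tend to $1/2$, the vector tends almost surely to $(\mu,\mu/2,\mu/2)$.

That rest point is linearly unstable. On the invariant subspace $\nu=\mu$, its Jacobian is similar to $-I+DK$, while the Jacobian of (6) is $-I+KD$, for the same diagonal matrix $D$. Near the rest point, all $4|\Theta|$ outcomes of a round have probability bounded away from zero, and they affinely span the state space. This gives the condition on the noise, so (ii) fails.

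*Step 4: A cycle.* There remains $k=2$ with $\max(c,c')\ge1$. Dividing by row sums turns $M^1,M^2$ into $E_a,E_b$, with

$$a=\frac{1-c}{1+c},\qquad b=\frac{c'-1}{c'+1}.$$

Since $cc'<1$, we have $a\ne b$ and $ab\ge0$. Exchanging Column's two types reverses both signs, so we may assume $a,b\in[0,1]$.

Lemma 5 gives a hyperbolic attracting periodic orbit, which persists for nearby matrices. By Step 2, system (6) has such an orbit $\bar X$ for some smooth class.

Draw a history of length $T$ in which, at date $r$, strategies have the probabilities prescribed by $\bar X(\log(r/T))$. By (5) and the law of large numbers, for large $T$ some such history has $X_T$ near $\bar X(0)$ and $\nu_T$ near $\mu$. From positive initial weights, the actual process produces every finite history with positive probability, since $0<F_n<1$ on $(0,1)$. By Lemma 2, opinions then follow the cycle forever with positive probability. So (ii) fails. ∎

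### Special Cases

Call a similarity function *standard* if it is symmetric and equals one on the diagonal. Partitions into classes give standard functions, and so do the usual kernels based on distance.

Two standard functions are consistent only when they are equal. Indeed, (1) on the diagonal gives $\alpha^1=\alpha^2$, and multiplying (1) at $(\theta,\theta')$ by (1) at $(\theta',\theta)$ gives $(\xi^1)^2=(\xi^2)^2$. For such functions, any disagreement can produce a cycle.

COROLLARY 7. *Let $\Theta$ be finite and let $\xi^1\ne\xi^2$ be standard. There is a smooth class of the matching pennies type in which, from all positive initial weights, opinions fail to converge with positive probability.*

*Proof.* Take two cases whose similarity is $r_1$ for Row and $r_2\neq r_1$ for Column. The restrictions of $K^1,K^2$ to them rescale to $E_a,E_b$, with $a=(1-r_1)/(1+r_1)$ and $b=(1-r_2)/(1+r_2)$. Apply Steps 2 and 4 above, which do not use connectedness. ∎

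In particular, LiCalzi's convergence result for matching pennies fails for every pair of different partitions of a finite set of cases.

The failure in zero-sum games does not depend on cases being repeated.

COROLLARY 8. *Let $\xi^1,\xi^2$ be continuous standard functions on $\mathbf R^d$, with values in $(0,1)$ off the diagonal, and let the same zero-sum game be played in all cases.*

(a) *If $\xi^1=\xi^2$, then $\int g_t\,d\mu\to0$ almost surely, for every game, every compactly supported $\mu$, and all initial weights.*

(b) *If $\xi^1\ne\xi^2$, there are a game and a compactly supported $\mu$ with a density such that, for every $p<1$ and suitable initial weights, with probability at least $p$ the gap is at least $1/2$ in all cases at all dates.*

*Proof.* Part (a) follows from Theorem 1. For (b), take two points whose similarity the players judge differently, and make them equally likely. Beliefs are distinct, so Theorem 4 gives a trap consisting of one game.

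Now spread $\mu$ uniformly over two equal small balls around the points, with initial weights constant on each. As the radius tends to zero, the ratio of each similarity weight to its value at the centers tends uniformly to one. Opinions are therefore uniformly close to those of the two-point model along every history. So the choices are $\delta'$-best replies in that model, and the gaps in the two models differ by less than $1/2$. ∎

The game in (b) depends only on the two similarity values at the chosen pair. Thus, if the players use Gaussian kernels of widths $h$ and $1.01h$, one game defeats them for every $h$, with $\mu$ rescaled accordingly. Narrow similarity alone gives no guarantee that holds for all distributions of cases.

## 5. CONCLUDING REMARKS

The players in this model have no prior and do not reason about each other's types. A common prior nevertheless turns out to be the exact condition under which their private analogies are guaranteed to lead to equilibrium in zero-sum games, at least on a finite connected set of cases. An argument for equilibrium based on similarity therefore rests on a substantial form of agreement.

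The results have limits. They concern guarantees over all games, and do not say how common the failures are. When the inconsistency is slight, our traps have many strategies and payoffs that are large relative to the gap. For similarities that are not standard, Theorem 6 sometimes shows only that there is no deterministic limit, rather than exhibiting a cycle.

We have not characterized the similarities that guarantee learning of a single zero-sum game when some types have identical beliefs. Nor have we proved necessity on a continuum of cases with a prescribed distribution. The corresponding question for potential games is also left open.

## APPENDIX

### Proof of the Trapping Lemma

Choose $\varepsilon_1<\varepsilon/2$ so that a solution starting within $\varepsilon_1$ of a point of $\Lambda$ stays within $\varepsilon/2$ of the solution through that point for time $H$. By asymptotic stability, choose $\varepsilon_2$ and $H_1$ so that solutions starting within $\varepsilon_2$ of $\Lambda$ always stay within $\varepsilon_1/2$ of it, and are within $\varepsilon_2/2$ of it after time $H_1$.

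As long as the sequence has remained within $\varepsilon$ of $\Lambda$, Gronwall's inequality applies to (2). Over a logarithmic time of at most $\max(H,H_1+1)$, it bounds the distance between the sequence and the solution started at $X_t$ by $O(\delta)$, uniformly in $t\ge T$.

Take $\delta$ small, and argue by induction over successive intervals of logarithmic length between $H_1$ and $H_1+1$. The sequence starts each interval within $\varepsilon_2$ of $\Lambda$ and stays within $\varepsilon_1$ of it throughout. One more application of the bound, on $[t,e^Ht]$, gives the result. ∎

### Proof of the Oscillator Lemma

We write $\mathrm i$ for the imaginary unit. The starting point, that nonreciprocal couplings around a ring make a real spectrum complex, is familiar from Hatano and Nelson (1996). We arrange that the fastest growing mode is concentrated on $e$, and then limit its growth by a cubic term, as in a Hopf bifurcation.

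*Step 1: A linear system.* Let $e=\{n_0,m_0\}$, and take an unbalanced walk $n_0,\dots,n_L=n_0$. For $1\le l<L$, let $m_l$ be the twin of $n_l$. Let $J$ consist of $2L$ distinct indices $l$ and $l^*$, for $0\le l<L$, with $l\in J_{n_l}$ and $l^*\in J_{m_l}$.

Choose frequencies $\Omega_0=1$, $\Omega_1=1-r$, $\Omega_2=1+r$, and $\Omega_l=l$ for $l\ge3$. Put $\chi_0(\sigma)=\prod_l(\sigma^2-\Omega_l^2)$. As $r\to0$, we have $|\chi_0'(1)|\sim c\,r^2$ and $|\chi_0'(1\pm r)|\sim2c\,r^2$ for some $c>0$, while $\chi_0'(\Omega_l)$ stays away from zero for $l\geq3$. Fix $r>0$ so small that, among the roots of $\chi_0$, the quantity

$$|\sigma^L/\chi_0'(\sigma)|\quad\text{is largest exactly at }\sigma=\pm1.\tag{8}$$

For small $\beta>0$, define a Hermitian matrix $h$ by

$$h_{ll^*}=\frac{\Omega_l}{\sqrt{K_{n_lm_l}K_{m_ln_l}}},\qquad h_{l,l+1}=\beta\quad(l<L-1),\qquad h_{L-1,0}=\zeta\beta,$$

where $\zeta=\pm\mathrm i$. The transposed entries are the conjugates, and all others vanish. Put $N_{jk}=K_{nm}h_{jk}$ for $j\in J_n$ and $k\in J_m$.

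The graph of $h$ is a ring with one leaf attached to each vertex. So the only permutations contributing to $\det(\sigma I-N)$ are products of disjoint transpositions and the two rotations of the ring. Since $\bar\zeta=-\zeta$,

$$\det(\sigma I-N)=\chi_\beta(\sigma)-\zeta\beta^L(\Pi^+-\Pi^-)\sigma^L,$$

where $\chi_\beta$ has real coefficients and tends to $\chi_0$ as $\beta\to0$. The roots of $\chi_\beta$ are real and simple for small $\beta$. Hence the eigenvalue of $N$ near a root $\sigma$ of $\chi_0$ has imaginary part

$$(\zeta/\mathrm i)\,\beta^L(\Pi^+-\Pi^-)\left[\frac{\sigma^L}{\chi_0'(\sigma)}+o(1)\right].$$

The ratio in brackets is odd in $\sigma$, because $L$ is even. Choose $\zeta$ so that this imaginary part is negative at $\sigma=1$. By (8), for small $\beta$ the matrix $\mathrm iN$ is invertible and has a simple eigenvalue $\lambda$ whose real part is positive and exceeds that of every other eigenvalue. As $\beta\to0$, we have $\lambda\to\mathrm i$.

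The corresponding eigenvector $\phi$ can be normalized so that, as $\beta\to0$,

$$\phi_0\to\sqrt{CK_{n_0m_0}},\qquad\phi_{0^*}\to\sqrt{CK_{m_0n_0}},\qquad\phi_j\to0\ \text{ otherwise}.\tag{9}$$

In particular, $h_{00^*}\phi_0\phi_{0^*}\to C$.

*Step 2: A stable orbit.* Fix $\beta$. For small $\kappa>0$, put $\gamma=\operatorname{Re}\lambda/(1+\kappa)$ and $W=\mathrm ih/\gamma$. Let

$$c_j(z)=\frac{|z|^2-|\phi_j|^2}2+\kappa\,\frac{|z|^4-|\phi_j|^4}{4|\phi_j|^2},$$

omitting the second term if $\phi_j=0$. In the coordinates $u=\mathrm iNX/\gamma$, the system becomes

$$\dot u=\mathrm iNx(u)/\gamma-u,$$

where $x_j=x_j(u)$ solves $u_j=x_j(1+\kappa|x_j|^2/|\phi_j|^2)$, and $x_j=u_j$ if $\phi_j=0$.

The line $\mathbf C\phi$ is invariant. On it, $u=w\phi$ and $x=z\phi$ with $w=z(1+\kappa|z|^2)$, and

$$\dot w=w\left[\frac\lambda{\operatorname{Re}\lambda}\cdot\frac{1+\kappa}{1+\kappa|z|^2}-1\right].$$

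Thus $|z|=1$ is a periodic orbit $\Gamma$, with angular velocity $\operatorname{Im}\lambda/\operatorname{Re}\lambda\ne0$. It is hyperbolic and attracting within the line.

The variational equation along $\Gamma$ induces a periodic linear equation on $\mathbf C^J/\mathbf C\phi$. As $\kappa\to0$, its coefficients converge uniformly to the map induced by $\mathrm iN/\operatorname{Re}\lambda-I$. By Step 1, all eigenvalues of that map have negative real part. So $\Gamma$ is asymptotically stable for small $\kappa$. Since $\phi_0$ and $\phi_{0^*}$ are nonzero, this proves (a).

*Step 3: Payoffs.* On $\Gamma$ we have $R(X)=z\phi$ and $X=(\operatorname{Re}\lambda/\lambda)z\phi$. Hence

$$W_{nm}(x,X)=\operatorname{Re}\Big[\frac{\mathrm i(1+\kappa)}\lambda\sum_{j\in J_n,\,k\in J_m}\bar x_jh_{jk}\,z\phi_k\Big].$$

Take $\beta$ small and then $\kappa$ small. The factor before the sum is close to one. The entries of $h$ are bounded, so by (9) every term is small except those with $\{j,k\}=\{0,0^*\}$. Exactly one such term occurs if $\{n,m\}=e$, and none otherwise. Its modulus is close to $C$, and the term itself is close to $C$ when $x=z\phi$. This proves (b). ∎

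### Proof of the Cycle Lemma

Let $\psi(v)=-1+4v^2-\frac83v^4$, and let $\langle\cdot\rangle$ denote the mean over $\tau\in[0,2\pi]$. Then

$$\langle\psi(\sqrt s\sin\tau)\rangle=-(s-1)^2,\qquad\psi_2(s):=\langle\psi(\sqrt s\sin\tau)\cos2\tau\rangle=-s+\tfrac23s^2.\tag{10}$$

For small $\varepsilon>0$, put

$$f_{1,2}(w)=w\pm\varepsilon w^2/2,\qquad g_{1,2}(w)=w\pm\varepsilon\psi(w),$$

$$\delta=\varepsilon^2,\qquad\gamma=\kappa\delta,\qquad\kappa=\frac{a-b}{3(4-ab)}>0.$$

These functions have positive derivatives on $[-2,2]$. Substituting $u_{1,2}=u\pm\varepsilon P$ and $v_{1,2}=v\pm\varepsilon Q$ gives a system that is polynomial in $\delta$:

$$\begin{aligned}
\dot u&=-\gamma u-v-\delta\psi'(v)Q+O(\delta^2Q^3),&\quad\dot P&=-\gamma P-a[Q+\psi(v)]+O(\delta Q^2),\\
\dot v&=-\gamma v+u+\delta uP,&\dot Q&=-\gamma Q+b[P+u^2/2+\delta P^2/2].
\end{aligned}\tag{11}$$

It has divergence $-4\gamma$ and is invariant under the reflection $(u,v)\mapsto(-u,-v)$. It suffices to find, for small $\delta$, a hyperbolic attracting periodic orbit on which $u^2+v^2\to1$ and $P,Q$ stay bounded as $\delta\to0$.

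*Case 1: $b>0$.* Here $0<ab<1$. At $\delta=0$, the quantity $s=u^2+v^2$ is constant and $(u,v)=\sqrt s(\cos\tau,\sin\tau)$. The pair $(P,Q)$ is then a linear oscillator of frequency $\sqrt{ab}$ with a $\pi$-periodic force, so it has a unique $\pi$-periodic solution.

For that solution, write $\tilde P=P+u^2/2$ and $\tilde Q=Q+\psi(v)$. Both have mean zero. Let $p_j$ and $q_j$ be the coefficients of $\cos j\tau$ in $u^2/2$ and $\psi(v)$. For $j=2,4$, substitution shows that the $j$th harmonics of $\tilde P$ and $\tilde Q$ are

$$\frac{p_j\cos j\tau-(a/j)q_j\sin j\tau}{1-ab/j^2},\qquad\frac{q_j\cos j\tau+(b/j)p_j\sin j\tau}{1-ab/j^2}.$$

Since $p_2=s/4$, $p_4=0$ and $q_2=2\psi_2(s)$, we obtain $\langle\tilde P\tilde Q\rangle=s\psi_2(s)/(4-ab)$. Integration by parts gives

$$\langle uvP-u\psi'(v)Q\rangle=\langle\dot P\tilde P+\dot Q\tilde Q\rangle=(b-a)\langle\tilde P\tilde Q\rangle.\tag{12}$$

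Consider the map on $\{v=0,\ u>0\}$ that follows (11) for half a turn and then applies the reflection. Use coordinates $(s,y)$, where $y$ is the deviation of $(P,Q)$ from the periodic solution above. Since $\dot s=-2\gamma s+2\delta[uvP-u\psi'(v)Q]+O(\delta^2)$, the map has the smooth expansion

$$(s,y)\mapsto\big(s+\delta G(s,y)+O(\delta^2),\ Yy+O(\delta)\big).$$

The matrix $Y$ has the nonreal eigenvalues $\exp(\pm\mathrm i\pi\sqrt{ab})$. By (10) and (12),

$$G(s,0)=2\pi\kappa(-s+3s^2-2s^3).$$

Thus $G(1,0)=0$ and $\partial_sG(1,0)=-2\pi\kappa$. Divide the first fixed point equation by $\delta$. The implicit function theorem then gives a fixed point within $O(\delta)$ of $(1,0)$.

One of its multipliers is $1-2\pi\gamma+O(\delta^2)$, and the other two are complex conjugates. By Liouville's formula, the product of all three is $1-4\pi\gamma+O(\delta^2)$. The complex pair therefore has squared modulus $1-2\pi\gamma+O(\delta^2)<1$. The fixed point is hyperbolic and attracting, and so is the corresponding periodic orbit.

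*Case 2: $b=0$.* Now $\dot Q=-\gamma Q$, so it suffices to work on $Q=0$. Put $w=\delta P$. Since $a\delta=12\gamma$, the system is exactly

$$\dot u=-\gamma u-v,\qquad\dot v=-\gamma v+(1+w)u,\qquad\dot w=-\gamma[w+12\psi(v)].$$

Near $w=0$, let $\omega=\sqrt{1+w}$ and $(\omega u,v)=\sqrt{I\omega}\,(\cos\vartheta,\sin\vartheta)$. Then

$$\dot\vartheta=\omega+O(\gamma),\qquad\dot I=-2\gamma I+\frac{I\cos2\vartheta}{2\omega^2}\,\dot w.$$

Take $\vartheta$ as the independent variable. By (10), the averaged equations are

$$\frac{dI}{d\vartheta}=\frac{\gamma I}\omega\Big[-2-\frac{6\psi_2(I\omega)}{\omega^2}\Big],\qquad\frac{dw}{d\vartheta}=\frac\gamma\omega\big[-w+12(I\omega-1)^2\big].$$

They have the rest point $(I,w)=(1,0)$, where the Jacobian is triangular with diagonal entries $-2\gamma$ and $-\gamma$.

By the averaging theorem (Guckenheimer and Holmes, 1983, Theorem 4.1.1), a hyperbolic rest point of the averaged equations yields, for small $\gamma$, a hyperbolic periodic orbit of the same stability type within $O(\gamma)$ of it. On this orbit $w=O(\delta)$, so $P$ is bounded, as required. ∎
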